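# MAXIMUM LIKELIHOOD ON BOHR SIEVES FOR ALMOST PERIODIC STOCHASTIC PROCESS MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A point process with stochastic intensity $\lambda_0(t)Y(t)$ is observed on $[0,T]$, where $Y$ is observable and predictable and $\lambda_0$ is an unknown nonnegative uniformly almost periodic function. If the frequencies of $\lambda_0$ lie in a known countable group, and $Y$ has an infinite integral over every Bohr set of that group, then a sieve maximum likelihood estimator converges almost surely, uniformly on the half-line. In the usual dominated model, countability and this condition on $Y$ are both necessary, even for weak consistency in the mean norm. If the frequencies are completely unknown, and the integrals of $Y$ over Bohr sets grow uniformly faster than $\log T$, then every such $\lambda_0$ can be estimated almost surely and uniformly on $[0,cT]$, for all $c$. In the dominated model no estimator is consistent for all $\lambda_0$ up to a nonrandom horizon of larger order. The same results hold for an almost periodic drift in a stochastic differential equation.

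**1. Introduction.** Consider a point process $\{N(t);\ t\ge0\}$ on a probability space with filtration $\{\mathcal F_t\}$, whose stochastic intensity is

$$\lambda_0(t)\,Y(t). \tag{1.1}$$

The process $Y$ is observable, nonnegative and predictable, with locally integrable paths. The deterministic function $\lambda_0\ge0$ is unknown and uniformly almost periodic (UAP). We also consider the model

$$dX(t)=\lambda_0(t)\,a(t,X)\,dt+dW(t), \tag{1.2}$$

where $a$ is a known nonanticipative functional and $W$ is a Wiener process. In either case the data consist of one path on $[0,T]$.

Let $B$ be the space of real UAP functions on $[0,\infty)$. The spectrum of $\lambda\in B$ is the countable set of frequencies $\xi$ for which

$$c_\xi(\lambda)=\lim_{u\to\infty}\frac1u\int_0^u\lambda(s)e^{-2\pi i\xi s}\,ds\neq0 .$$

By Bohr's approximation theorem [2], $\lambda$ is a uniform limit of real trigonometric polynomials with frequencies in its spectrum. For an additive group $\Gamma\subset\mathbb R$, let $B_\Gamma$ consist of the members of $B$ with spectrum in $\Gamma$. A superscript $+$ restricts a class to its nonnegative members. We use the mean norm

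$$\|f\|=\limsup_{u\to\infty}\frac1u\int_0^u|f(s)|\,ds, \tag{1.3}$$

and we write $\|f\|_\infty$ and $\|f\|_{[0,u]}$ for the suprema of $|f|$ over $[0,\infty)$ and $[0,u]$.

The model (1.1) is due to Aalen [1]. Grenander's method of sieves [6] was applied to it by Karr [9] for independent copies of the process, and by Leśkow [11], with histograms, for a periodic $\lambda_0$ of known period.

Our starting point is Theorem 2.1 of Leśkow [12]. There $\lambda_0$ lies in a separable class built from a known countable list of periods. The process $Y$ is $\varphi$-mixing with $\varphi(s)=O(s^{-2})$, and its first two moments are bounded away from zero and infinity. The theorem asserts that the maximum likelihood estimator over a union of periodic sieves converges in probability in the norm (1.3). Almost sure convergence is asserted when $Y$ is also stationary and bounded. Remark 2.8 below shows that this estimator can fail for some lists of periods. We therefore use a different sieve, and our proofs do not depend on [12].

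Later work on unknown frequencies mostly concerns smaller classes of functions. Helmers, Mangku and Zitikis [7] treat a periodic Poisson intensity with an estimated period. Serra [14] treats a periodic signal of unknown period and shape in white noise. Shao and Lii [15] and Chen, Lee and Negahban [4] estimate Poisson intensities that are finite sums of sinusoids with separated frequencies. The closest result known to us for the whole almost periodic class is that of Lev, Peled and Peres ([13], Theorem 1.6). They recover an almost periodic sequence in Gaussian noise from the *entire infinite* record. This does not say where the function can be estimated uniformly from a finite record.

This paper determines when consistent estimation in the norm (1.3) is possible, and what can still be done when the frequencies are unknown.

Section 2 treats $B_\Gamma^+$ for a known countable group $\Gamma$. Every separable subset of $B^+$ lies in such a class. We obtain almost sure convergence in $\|\cdot\|_\infty$ under a single pathwise condition (C.1) on $Y$, with no mixing, moment or stationarity assumptions. In the dominated model of [12], both (C.1) and countability are necessary.

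Section 3 treats all of $B^+$. Under a uniform version (C.2) of the pathwise condition we obtain almost sure uniform convergence on $[0,cT]$ for every $c$. Both conditions follow from the assumptions of [12]. We then prove, in the dominated model, that a horizon of order $T$ is the longest possible, however large $Y$ may be. This contrasts with finite sums of sinusoids, whose frequencies can be estimated with errors of order about $T^{-3/2}$ [4]. For deterministic $Y$ we also show that (C.2) is necessary and sufficient for consistency that is uniform over natural Lipschitz classes.

Section 4 carries these results over to (1.2).

**2. Point process models with frequencies in a countable group.** Estimators are updated at integer times, so from now on $T\ge2$ is an integer. For a Borel set $C\subset[0,\infty)$ put

$$N_T(C)=\int_{C\cap[0,T]}dN(s),\qquad \mu_T(C)=\int_{C\cap[0,T]}Y(s)\,ds .$$

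We call $\mu_T(C)$ the *exposure* of $C$.

The convergence results use only (1.1). The converse results refer to the *dominated model*. In this model $N$ has intensity $\lambda Y$ under a measure $P_\lambda$, for each $\lambda\in B^+$, and on $\mathcal F_T$ the density of $P_\lambda$ with respect to $P_1$ is

$$Z_T(\lambda)=\exp\Big\{\int_0^T(1-\lambda(s))Y(s)\,ds+\int_0^T\log\lambda(s)\,dN(s)\Big\}. \tag{2.1}$$

An *estimator* is then any sequence of random functions $\lambda_T^*$ for which the errors under consideration are $\mathcal F_T$-measurable.

For a finite nonempty set $D\subset\mathbb R$ define

$$\rho_D(u)=\max_{\xi\in D}\operatorname{dist}(\xi u,\mathbb Z),\qquad U(t,D,r)=\{s\ge0:\ \rho_D(s-t)<r\}. \tag{2.2}$$

Thus $\rho_D(s-t)$ is the distance between the images of $s$ and $t$ under the map $t\mapsto(\xi t)_{\xi\in D}$ into the torus $(\mathbb R/\mathbb Z)^D$. The balls $U(t,D,r)$ are called *Bohr sets*. For an integer $m\ge1$ we divide the torus into $m^{|D|}$ half-open cubes of side $1/m$. Two times whose images lie in the same cube are at distance less than $1/m$.

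Let $\operatorname{Lip}(D,k)$ be the class of functions with $|f(s)-f(t)|\le k\rho_D(s-t)$ for all $s,t\ge0$. A real trigonometric polynomial with frequencies in $D$ belongs to this class for large $k$. Conversely, each member of the class extends to a Lipschitz function on the torus. By the Weierstrass theorem it is therefore UAP, with spectrum in the group generated by $D$. We shall often use the function

$$g_{t,D,m}(s)=\max\{1-m\rho_D(s-t),\,0\}. \tag{2.3}$$

It belongs to $\operatorname{Lip}(D,m)$, vanishes outside $U(t,D,1/m)$, and exceeds $1/2$ on $U(t,D,1/(2m))$.

We now construct the sieve. Let $I$ be $[0,\infty)$ or $[0,T]$. Fix a maximal set of points $t_1,\dots,t_J\in I$ whose mutual $\rho_D$-distances are at least $2/m$. Their images lie in different cubes, so $J\le m^{|D|}$. Assign each point of $I$ to the nearest $t_j$, taking the smallest index in case of a tie. This gives a nonrandom partition $\Pi(D,m,I)$ whose cells satisfy

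$$U(t_j,D,1/m)\cap I\subset C_j\subset U(t_j,D,2/m). \tag{2.4}$$

The corresponding *Bohr sieve* consists of the nonnegative functions that are constant on each cell. If all cells have positive exposure, the expression (2.1) is maximized over this sieve by

$$t\longmapsto N_T(C_j)/\mu_T(C_j),\qquad t\in C_j . \tag{2.5}$$

Let $\Gamma=\{\gamma_1,\gamma_2,\dots\}$ be a countable group. Put $D_m=\{\gamma_1,\dots,\gamma_m\}$ and $\Pi_m=\Pi(D_m,m,[0,\infty))$. The size $m_T$ of the sieve is the largest $m\le T$ such that every cell of $\Pi_m$ has exposure at least $2m^4$. Let $\hat\lambda_T^\Gamma$ be the maximum likelihood estimator (2.5) for $\Pi_{m_T}$. If there is no such $m$, put $\hat\lambda_T^\Gamma=0$.

Let $\mathcal D_m$ be the family of nonempty subsets of $[-m,m]$ with at most $m$ elements, and put

$$e_T(m)=\inf\{\mu_T(U(t,D,1/m)):\ 0\le t\le T,\ D\in\mathcal D_m\}.$$

We use two conditions on the path of $Y$.

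(C.1) $\int_{U(t,D,r)}Y(s)\,ds=\infty$ for all $t\ge0$, $r>0$ and finite nonempty $D\subset\Gamma$.

(C.2) $e_T(m)/\log T\to\infty$ as $T\to\infty$, for every $m$.

Clearly (C.2) implies (C.1) for every $\Gamma$.

THEOREM 2.1. (i) *Let $\Gamma$ be a countable group and let $\lambda_0\in B_\Gamma^+$. Then, almost surely on the event that* (C.1) *holds,*

$$\|\hat\lambda_T^\Gamma-\lambda_0\|_\infty\to0 .$$

(ii) *In the dominated model, let $\Gamma$ be a countable group. Suppose that some estimator satisfies $\|\lambda_T^*-\lambda\|\to0$ in $P_\lambda$-probability for every $\lambda\in B_\Gamma^+$. Then* (C.1) *holds $P_\lambda$-almost surely for every $\lambda\in B_\Gamma^+$.*

(iii) *In the dominated model, suppose that some estimator satisfies $\|\lambda_T^*-\lambda\|\to0$ in $P_\lambda$-probability for every $\lambda$ in a class $K\subset B^+$. Then $K$ is separable in the norm* (1.3), *and $K\subset B_\Gamma$ for some countable group $\Gamma$.*

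The proof rests on two lemmas. Throughout, $\sigma=\|\lambda_0\|_\infty+2$.

LEMMA 2.2. *Let $C$ be a nonrandom Borel set, $m\ge1$ and $x>0$. With probability at least $1-2e^{-x}$, the inequality*

$$\Big|\frac{N_T(C)}{\mu_T(C)}-\frac1{\mu_T(C)}\int_C\lambda_0\,d\mu_T\Big|\le\frac\sigma m \tag{2.6}$$

*holds for all $T$ such that $\mu_T(C)\ge m^2x$.*

Proof. Put $\Lambda_t=\int_C\lambda_0\,d\mu_t$. For $\theta=\pm1/m$ the process

$$\exp\{\theta N_t(C)-(e^\theta-1)\Lambda_t\}$$

is the stochastic exponential of $(e^\theta-1)(N_t(C)-\Lambda_t)$. It is therefore a positive supermartingale starting at $1$ (see [3]). By the maximal inequality it stays below $e^x$ with probability at least $1-e^{-x}$. Since $e^\theta-1\le\theta+\theta^2$ for $|\theta|\le1$, the two signs together give

$$|N_t(C)-\Lambda_t|\le\Lambda_t/m+mx\quad\text{for all }t .$$

Take $t=T$ and divide by $\mu_T(C)$. ∎

The second lemma is the standard pigeonhole bound for Bohr sets (cf. [16], Section 4.4). We write $\operatorname{mes}$ for Lebesgue measure.

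LEMMA 2.3. *For all real $u\ge t\ge0$,*

$$\operatorname{mes}\big(U(t,D,1/m)\cap[0,u]\big)\ge u/(4m^{|D|}).$$

Proof. Some cube is visited on a subset of $[0,u/2]$ of measure at least $u/(2m^{|D|})$. Subtracting one of its points maps this subset into $\{v:\ |v|\le u/2,\ \rho_D(v)<1/m\}$. The latter set is symmetric, so its positive and negative halves each have measure at least $u/(4m^{|D|})$. One of the halves, shifted by $t$, lies in $[0,u]$. ∎

Proof of Theorem 2.1. (i) Apply Lemma 2.2 with $x=2m^2$ to every cell of $\Pi_m$. The series $\sum_m2m^me^{-2m^2}$ converges. Hence, almost surely, for all large $m$ the inequality (2.6) holds for every cell $C$ of $\Pi_m$ and every $T$ with $\mu_T(C)\ge2m^4$.

Under (C.1) and by (2.4), the exposure of each cell of each fixed $\Pi_m$ tends to infinity. Thus $m_T\to\infty$.

Given $\varepsilon>0$, choose $k$ and $p\in\operatorname{Lip}(D_k,k)$ with $\|\lambda_0-p\|_\infty\le\varepsilon$. If $m\ge k$, then by (2.4) the oscillation of $\lambda_0$ on any cell of $\Pi_m$ is at most $2\varepsilon+4k/m$. The second term inside the absolute value in (2.6) is an average of $\lambda_0$ over the cell. Therefore, for large $T$,

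$$\|\hat\lambda_T^\Gamma-\lambda_0\|_\infty\le2\varepsilon+(4k+\sigma)/m_T ,$$

which proves (i).

(ii) In (C.1) it suffices to consider rational $t$ and radii $1/m$, so only countably many Bohr sets are involved. Suppose that (C.1) fails with positive $P_\lambda$-probability for some $\lambda\in B_\Gamma^+$. Then there are $U=U(t,D,1/m)$ with $D\subset\Gamma$, and $R<\infty$, such that $G=\{\int_UY\,ds\le R\}$ has $P_\lambda(G)>0$.

Let $g=g_{t,D,m}$. Then $\lambda+g\in B_\Gamma^+$, and $\|g\|>0$ by Lemma 2.3. The event $G_T=\{\mu_T(U)\le R\}$ belongs to $\mathcal F_T$ and contains $G$. Since $0\le g\le1_U$, formula (2.1) gives

$$Z_T(\lambda+g)\ge e^{-R}Z_T(\lambda)\quad\text{on }G_T. \tag{2.7}$$

Put $G_T'=\{\|\lambda_T^*-\lambda\|<\|g\|/2\}$. Consistency at $\lambda$ yields

$$P_{\lambda+g}(G_T')\ge e^{-R}P_\lambda(G_T'\cap G_T)\ge e^{-R}P_\lambda(G)-o(1).$$

On $G_T'$ we have $\|\lambda_T^*-(\lambda+g)\|>\|g\|/2$. This contradicts consistency at $\lambda+g$.

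(iii) Suppose that $K$ is not separable. Then for some $\varepsilon>0$ it has an uncountable subset $K'$ with mutual distances at least $2\varepsilon$. For fixed $T$ the events $\{\|\lambda_T^*-\lambda\|<\varepsilon\}$, $\lambda\in K'$, are disjoint, so only countably many of them have positive $P_1$-probability. Hence for some $\lambda\in K'$ this event is $P_1$-null for every $T$. By domination it is also $P_\lambda$-null, which contradicts consistency.

Thus $K$ is separable. Let $\Gamma$ be the group generated by the spectra of a countable dense subset of $K$. Since $|c_\xi(f)|\le\|f\|$ for $f\in B$, we get $K\subset B_\Gamma$. ∎

To compare with [12], we introduce an assumption on the law of $Y$.

(C.3) The strong mixing coefficients of $Y$ satisfy $\int_1^\infty s^{-1}\alpha(s)\,ds<\infty$, and $\inf_{t>0}\mathrm E\min\{Y(t),1\}>0$.

PROPOSITION 2.4. *Under* (C.3), *almost surely $\liminf_Te_T(m)/T>0$ for every $m$. In particular,* (C.1) *and* (C.2) *hold almost surely.*

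Proof. Put $\bar Y(t)=\min\{Y(t),1\}-\mathrm E\min\{Y(t),1\}$. We first prove a uniform law of large numbers of Wiener–Wintner type: almost surely, for every $R$,

$$\sup_{|\xi|\le R}\Big|\frac1T\int_0^Te^{2\pi i\xi t}\bar Y(t)\,dt\Big|\to0. \tag{2.8}$$

We use the following inequality ([8], Theorem 17.2.1). If two random variables are bounded by $1$ and are determined by the values of $Y$ before $t$ and after $t+s$ respectively, then their covariance is at most $4\alpha(s)$ in absolute value.

For an integer $h\ge1$ let

$$V_{\xi,h}(t)=\Big|\frac1h\int_0^he^{2\pi i\xi u}\bar Y(t+u)\,du\Big|\le1 .$$

The covariance inequality gives

$$\mathrm EV_{\xi,h}(t)\le\delta_h:=\Big(\frac8h\int_0^h\alpha(s)\,ds\Big)^{1/2},\qquad \operatorname{Var}\Big(\frac1T\int_0^TV_{\xi,h}\,dt\Big)\le\frac8T\Big(h+\int_0^T\alpha(s)\,ds\Big).$$

By (C.3), $\delta_h\to0$ and the variances are summable along $T=2^j$. Apply Chebyshev's inequality and the Borel–Cantelli lemma along this sequence, and use $V_{\xi,h}\ge0$ for intermediate $T$. It follows that, almost surely,

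$$\limsup_T\frac1T\int_0^TV_{\xi,h}(t)\,dt\le2\delta_h$$

for all $h$ and all rational $\xi$. Since $V_{\xi,h}(t)$ is Lipschitz in $\xi$ with constant $\pi h$, this holds uniformly over $|\xi|\le R$.

Shifting the interval of integration in (2.8) by $u\in[0,h]$ changes the integral by at most $2h$. Averaging over $u$, we see that the modulus in (2.8) is at most $T^{-1}\int_0^TV_{\xi,h}\,dt+2h/T$. Letting first $T$ and then $h$ tend to infinity proves (2.8).

Now fix $m$. Write $D\in\mathcal D_m$ as $\{\xi_1,\dots,\xi_m\}$, with repetitions if necessary. Then $g_{t,D,m}(s)=\phi(\xi_1(s-t),\dots,\xi_m(s-t))$ for a single continuous function $\phi$ on the $m$-dimensional torus. Approximate $\phi$ uniformly by a trigonometric polynomial. The resulting approximations of $g_{t,D,m}$ have frequencies, and sums of moduli of coefficients, bounded independently of $t$ and $D$. Since $|\bar Y|\le1$, (2.8) implies that $\int_0^Tg_{t,D,m}\bar Y\,ds=o(T)$ uniformly in $t$ and $D$.

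Let $c$ be the infimum in (C.3). Lemma 2.3 now gives, uniformly in $t\le T$ and $D\in\mathcal D_m$,

$$\mu_T(U(t,D,1/m))\ge c\int_0^Tg_{t,D,m}\,ds-o(T)\ge\frac{cT}{8(2m)^m}-o(T).\qquad∎$$

COROLLARY 2.5. *Let $K\subset B^+$ be separable in the norm* (1.3), *and let $\Gamma$ be a countable group with $K\subset B_\Gamma$. Suppose that $\lambda_0\in K$ and that $Y$ satisfies the mixing and moment assumptions of* [12] *recalled in Section 1. Then $\|\hat\lambda_T^\Gamma-\lambda_0\|_\infty\to0$ almost surely.*

Proof. Such a group exists by the last step in the proof of Theorem 2.1(iii). It remains to check (C.3). The mixing condition follows from $\alpha\le\varphi$. For $R\ge1$ we have $R\min\{Y,1\}\ge Y-Y^2/R$, and for large $R$ the expectation of the right-hand side is bounded away from zero. ∎

Remark 2.6. The pathwise conditions allow the exposure to die out. Let $Y$ be nonincreasing. Then (C.1) holds if and only if $\int_0^\infty Y\,ds=\infty$, as one sees by applying Lemma 2.3 to the intervals $\{s:\ Y(s)>v\}$ and integrating over $v$. Also, (C.2) holds if and only if $TY(T)/\log T\to\infty$. Indeed, $e_T(m)\ge TY(T)/(4m^m)$, while the set $U(2T,\{1/(4T)\},1/4)$ shows that $e_{2T}(4)\le TY(T)$.

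Remark 2.7. The estimator $\hat\lambda_T^\Gamma$ is a step function. If a UAP estimator is wanted, put $m=m_T$ and average the values $\hat\lambda_T^\Gamma(t_j)$ with weights proportional to $\max\{3/m-\rho_{D_m}(t-t_j),0\}$. Before normalization these weights sum to at least $1/m$, so the average belongs to $B_\Gamma^+$. Only centres within distance $3/m$ of $t$ contribute, so Theorem 2.1(i) remains true for it.

Remark 2.8. The estimator of [12] maximizes the likelihood over $\bigcup_{i\le T}O_T(A_i)$. Here $O_T(A)$ is a set of truncated trigonometric polynomials of period $A$, and $A_1,A_2,\dots$ is the given list of periods. For some lists this estimator is inconsistent, even when $Y\equiv1$.

Say that $A$ *beats* $A'$ if the maximal likelihood over $O_T(A)$ exceeds that over $O_T(A')$, with ties going to the shorter period. Put $\lambda_A(t)=2+\cos(2\pi t/A)$. Let $p_j(A)$ be the probability under $\lambda_A$ that, at time $T=2j+1$, the period $A$ beats both $A+j^{-2}$ and $A-j^{-2}$.

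The events defining $p_j(A)$ and $p_j(A+j^{-2})$ are disjoint. The Kullback–Leibler divergence between the two laws on $[0,T]$ is $O(T^3j^{-4})=o(1)$. By Pinsker's inequality, $p_j(A)+p_j(A+j^{-2})\le1+o(1)$ uniformly for $2\le A\le3$. Integrating and applying Fatou's lemma, we find an irrational $A$ with $\liminf_jp_j(A)<1$.

Take $\lambda_0=\lambda_A$ and the list $A_1=A$, $A_{2j}=A+j^{-2}$, $A_{2j+1}=A-j^{-2}$. With probability at least $1-p_j(A)$, the estimator at time $2j+1$ has a period incommensurable with $A$. Its coefficient $c_{1/A}$ then vanishes, so its error in the norm (1.3) is at least $1/2$.

**3. Point process models with unknown frequencies.** By Theorem 2.1(iii), no estimator is consistent in the norm (1.3) on all of $B^+$. We now find how far in time an arbitrary $\lambda_0\in B^+$ can be estimated.

For $m\le T$ let $\Xi_m=\{j/(mT):\ j=0,1,\dots,m^2T\}$. Call $m$ *admissible* if, for every nonempty $D\subset\Xi_m$ with $|D|\le2m$, all cells of $\Pi(D,m,[0,T])$ have exposure at least $12m^3\log T$. Let $n_T$ be the largest admissible $m$. If there is none, put $n_T=0$ and $\hat\lambda_T=0$.

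Otherwise take $m=n_T$, and let $\hat\lambda_{T,D}$ be the maximum likelihood estimator (2.5) for $\Pi(D,m,[0,T])$. With $D$ and $D'$ ranging over the nonempty subsets of $\Xi_m$ with at most $m$ elements, define

$$\Delta(D)=\max_{D'}\|\hat\lambda_{T,D\cup D'}-\hat\lambda_{T,D}\|_{[0,T]},\qquad \hat D=\arg\min_D\Delta(D),\qquad \hat\lambda_T=\hat\lambda_{T,\hat D}. \tag{3.1}$$

Ties are broken in a fixed order. Thus we select the sieve whose estimator changes least when further frequencies are added. The idea of comparing an estimator with auxiliary estimators indexed by pairs comes from Goldenshluger and Lepski [5].

To forecast beyond $T$, let $\hat\tau$ be the smallest integer in $[T/4,T/2]$ that minimizes

$$\hat w(\tau)=\|\hat\lambda_T(\cdot+\tau)-\hat\lambda_T\|_{[0,T/2]}$$

among such integers. Let $\tilde\lambda_T$ be the function of period $\hat\tau$ that equals $\hat\lambda_T$ on $[0,\hat\tau)$.

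Finally, let $\mathcal L_k$ consist of the functions that are bounded by $k$ in absolute value and belong to $\operatorname{Lip}(D,k)$ for some $D\in\mathcal D_k$. Put $d_k(\lambda)=\inf_{p\in\mathcal L_k}\|\lambda-p\|_\infty$. By the approximation theorem, $d_k(\lambda)\to0$ for every $\lambda\in B$.

THEOREM 3.1. *Let $\lambda_0\in B^+$ be arbitrary. With probability at least $1-3T^{-2}$,*

$$\|\hat\lambda_T-\lambda_0\|_{[0,T]}\le6d_k(\lambda_0)+\frac{3(5k+\sigma)}{n_T}\quad\text{for all }1\le k\le n_T. \tag{3.2}$$

*Almost surely on the event that* (C.2) *holds, $\|\hat\lambda_T-\lambda_0\|_{[0,T]}\to0$ and*

$$\|\tilde\lambda_T-\lambda_0\|_{[0,cT]}\to0\quad\text{for every }c>0. \tag{3.3}$$

Proof. For a given $m\le T$, the total number of cells in the definition of admissibility is at most

$$(m^2T+1)^{2m}m^{2m}\le(2m^3T)^{2m}\le T^{10m}.$$

Apply Lemma 2.2 to each of them with $x=12m\log T$. Outside an event of probability at most $\sum_{m\ge1}2T^{-2m}\le3T^{-2}$, the inequality (2.6) holds for all these cells and all admissible $m$. We work outside this event and write $m=n_T$.

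Let $k\le m$ and $p\in\mathcal L_k$, say $p\in\operatorname{Lip}(D_0,k)$ with $D_0\in\mathcal D_k$. Form $D$ by replacing each $\xi\in D_0$ by a point of $\Xi_m$ nearest to $|\xi|$. Then

$$\rho_{D_0}(u)\le\rho_D(u)+1/m\quad\text{for }|u|\le T .$$

Let $D\subset D''\subset\Xi_m$ with $|D''|\le2m$. By (2.4), the oscillation of $p$ on each cell of $\Pi(D'',m,[0,T])$ is at most $5k/m$. Hence

$$\|\hat\lambda_{T,D''}-\lambda_0\|_{[0,T]}\le b:=2\|\lambda_0-p\|_\infty+(5k+\sigma)/m .$$

In particular $\Delta(D)\le2b$, and so $\Delta(\hat D)\le2b$. Taking $D''=\hat D\cup D$, we obtain

$$\|\hat\lambda_T-\lambda_0\|_{[0,T]}\le\Delta(\hat D)+\|\hat\lambda_{T,\hat D\cup D}-\lambda_0\|_{[0,T]}\le3b .$$

The infimum over $p$ gives (3.2).

By (2.4), an integer $m\le T$ is admissible as soon as $e_T(2m)\ge12m^3\log T$. Thus (C.2) implies $n_T\to\infty$. The Borel–Cantelli lemma and (3.2) show that $\varepsilon_T:=\|\hat\lambda_T-\lambda_0\|_{[0,T]}\to0$ almost surely on the event (C.2).

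It remains to deduce (3.3). Put $w(\tau)=\|\lambda_0(\cdot+\tau)-\lambda_0\|_\infty$ and fix $\varepsilon>0$. Choose a new pair $D,m$, not depending on $T$, such that $\rho_D(s-t)<1/m$ implies $|\lambda_0(s)-\lambda_0(t)|\le\varepsilon$. There are finitely many cubes, so for some $\ell$ the following holds. Every cube visited at some time is visited in $[0,\ell]$, and every cube visited at an integer time is visited at an integer time in $[0,\ell]$.

The first property gives

$$w(\tau)\le\|\lambda_0(\cdot+\tau)-\lambda_0\|_{[0,\ell]}+2\varepsilon\quad\text{for all }\tau\ge0 .$$

The second, applied to the time $\lfloor T/2\rfloor$, gives for large $T$ an integer $\tau\in[\lfloor T/2\rfloor-\ell,\lfloor T/2\rfloor]\subset[T/4,T/2]$ with $\rho_D(\tau)<1/m$. For this integer $w(\tau)\le\varepsilon$. Therefore $\hat w(\hat\tau)\le\varepsilon+2\varepsilon_T$, and consequently $w(\hat\tau)\le3\varepsilon+4\varepsilon_T$ for large $T$. It follows that $w(\hat\tau)\to0$.

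Every $t\le cT$ can be written as $j\hat\tau+u$ with an integer $0\le j\le4c$ and $0\le u<\hat\tau$. Then

$$|\tilde\lambda_T(t)-\lambda_0(t)|=|\hat\lambda_T(u)-\lambda_0(u+j\hat\tau)|\le\varepsilon_T+4c\,w(\hat\tau),$$

which proves (3.3). ∎

The next theorem shows that the horizon in (3.3) cannot be improved, even for the mean error and for convergence in probability. It makes no assumption on the size of $Y$. The use of Baire's theory in questions of consistency goes back to Le Cam and Schwartz [10].

THEOREM 3.2. *Assume the dominated model. Let $H(T)>0$ be nonrandom numbers with $\limsup_TH(T)/T=\infty$. Then for every estimator $\lambda_T^*$ there is $\lambda\in B^+$ such that*

$$\frac1{H(T)}\int_0^{H(T)}|\lambda_T^*(t)-\lambda(t)|\,dt$$

*does not tend to zero in $P_\lambda$-probability. If $H(T)/T\to\infty$ and $\mathcal N$ is any uncountable set of positive numbers, such a $\lambda$ exists in $\bigcup_{\nu\in\mathcal N}B^+_{\nu\mathbb Q}$.*

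Proof. For the first assertion put $\mathcal N=[1,2]$. In either case suppose that the estimator is consistent on $\bigcup_{\nu\in\mathcal N}B^+_{\nu\mathbb Q}$. Write $M_T(f)$ for the mean of $|f|$ over $[0,H(T)]$, and put $f^\nu(t)=f(\nu t)$. Let

$$f_*(t)=2+\cos2\pi t,\qquad \mathcal V=\{f\in B_{\mathbb Q}:\ \|f-f_*\|_\infty<1/10\}.$$

The set $\mathcal V$ is open in the Banach space $B_{\mathbb Q}$. This space has a countable dense subset $\mathcal P$ consisting of trigonometric polynomials.

For $\nu\in\mathcal N$ and $n\ge2$, let $F(\nu,n)$ be the set of $f\in\mathcal V$ such that

$$P_{f^\nu}\{M_T(\lambda_T^*-f^\nu)\le1/10\}\ge2/3\quad\text{for all }T\ge n. \tag{3.4}$$

This set is closed in $\mathcal V$. Indeed, let $f_j\in F(\nu,n)$ converge to $f\in\mathcal V$, and fix $T\ge n$. Then $Z_T(f_j^\nu)\to Z_T(f^\nu)$, so by Scheffé's lemma the laws on $\mathcal F_T$ converge in total variation. Thus

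$$P_{f^\nu}\{M_T(\lambda_T^*-f^\nu)\le1/10+\|f_j-f\|_\infty\}\ge2/3-o(1),$$

and (3.4) follows as $j\to\infty$.

By consistency, $\mathcal V=\bigcup_nF(\nu,n)$ for each $\nu$. Baire's theorem therefore attaches to each $\nu$ a triple $(n,p,r)$, with $p\in\mathcal P$ and $r>0$ rational, such that

$$\{f\in B_{\mathbb Q}:\ \|f-p\|_\infty\le r\}\subset F(\nu,n). \tag{3.5}$$

There are only countably many triples. We claim that for one of them, with $\kappa>0$ a Lipschitz constant of $p$, the following holds. Along a sequence $T\to\infty$ with $H(T)/T\to\infty$, there are $\nu,\nu'$ in a fixed compact subset of $(0,\infty)$, both satisfying (3.5), such that

$$\frac r{2\kappa T}\le\nu'-\nu\le\frac r{\kappa T}. \tag{3.6}$$

For the first assertion, Baire's theorem on $[1,2]$ shows that the numbers $\nu$ sharing some triple are dense in a subinterval. Then (3.6) can be met for every large $T$. For the second assertion, uncountably many $\nu$ in some compact subset of $(0,\infty)$ share a triple. They include arbitrarily close pairs, and we take $T=\lfloor r/(\kappa(\nu'-\nu))\rfloor$. This proves the claim.

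Fix such $T\ge n$, $\nu$ and $\nu'$. By (3.6), the function $u\mapsto p(\nu'u/\nu)-p(u)$ is bounded by $r$ in absolute value on $[0,\nu T]$. Extend it from this interval to a continuous function $g$ with an integer period and $\|g\|_\infty\le r$, and put $f=p+g$. Then

$$f\in F(\nu,n),\qquad p\in F(\nu',n),\qquad f^\nu=p^{\nu'}\ \text{on }[0,T].$$

By (2.1), $P_{f^\nu}$ and $P_{p^{\nu'}}$ coincide on $\mathcal F_T$. The two events given by (3.4) must therefore intersect, and so $M_T(f^\nu-p^{\nu'})\le1/5$. Since $f,p\in\mathcal V$, we conclude that $M_T(f_*^\nu-f_*^{\nu'})\le2/5$.

On the other hand, $|x|\ge x^2/2$ for $|x|\le2$, and $H(T)(\nu'-\nu)\to\infty$ by (3.6). Hence

$$M_T(f_*^\nu-f_*^{\nu'})\ge\frac1{2H(T)}\int_0^{H(T)}(\cos2\pi\nu t-\cos2\pi\nu't)^2\,dt\to\frac12 ,$$

a contradiction. ∎

We next show that (C.2), including its logarithm, is the exact condition for consistency that is uniform over the classes $\mathcal L_k$. A related logarithmic threshold, for one unknown frequency with known amplitudes, appears in [13], Theorem 1.3.

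THEOREM 3.3. *Assume the dominated model with deterministic $Y$. An estimator such that*

$$\sup_{\lambda\in\mathcal L_k^+}P_\lambda\{\|\lambda_T^*-\lambda\|_{[0,T]}>\varepsilon\}\to0\quad\text{for all }k\text{ and }\varepsilon>0 \tag{3.7}$$

*exists if and only if* (C.2) *holds. In that case $\hat\lambda_T$ is such an estimator.*

Proof. Sufficiency follows from (3.2), since $n_T$ is deterministic and tends to infinity.

Suppose that (C.2) fails. Then there are $m$ and $R$ such that, for infinitely many $T$, some $t\le T$ and $D\in\mathcal D_m$ satisfy $\mu_T(U(t,D,1/m))\le R\log T$. Put

$$g=g_{t,D,m},\qquad S=U(t,D,1/(2m))\cap[0,T],\qquad v=\operatorname{mes}S .$$

By Lemma 2.3, $v\ge T/(4(2m)^m)$. Fix $0<\eta\le1/2$ with $\eta^2R\le1/2$, and consider

$$\lambda_\xi(s)=1+\eta\,g(s)\cos2\pi\xi s,\qquad0\le\xi\le1 .$$

These functions lie in $\operatorname{Lip}(D\cup\{\xi\},m+7)$ and take values in $[1/2,3/2]$. Hence they belong to $\mathcal L_{m+7}^+$.

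Let $\psi(\xi)=\int_Se^{2\pi i\xi s}\,ds$ and $\Theta=\{\xi:\ |\psi(\xi)|>v/4\}$. The set $\Theta$ is symmetric, and Plancherel's identity gives $\operatorname{mes}\Theta\le16/v$. If none of $2\xi$, $2\xi'$, $\xi+\xi'$, $\xi-\xi'$ belongs to $\Theta$, then

$$\int_S(\cos2\pi\xi s-\cos2\pi\xi's)^2ds=v+\operatorname{Re}\Big[\frac{\psi(2\xi)+\psi(2\xi')}2-\psi(\xi+\xi')-\psi(\xi-\xi')\Big]\ge\frac v4 .$$

Since $g\ge1/2$ on $S$, this implies $\|\lambda_\xi-\lambda_{\xi'}\|_{[0,T]}\ge\eta/4$.

Choose frequencies in $[0,1]$ one at a time, subject to these restrictions. After $j$ choices the excluded set has measure at most $16(2j+1)/v$. We thus obtain $J\ge v/32-1$ functions $\lambda_\xi$ with mutual distances at least $\eta/4$. For each of them, the Kullback–Leibler divergence of $P_{\lambda_\xi}$ from $P_1$ on $\mathcal F_T$ is

$$\int_0^T(\lambda_\xi\log\lambda_\xi-\lambda_\xi+1)Y\,ds\le\int_0^T(\lambda_\xi-1)^2Y\,ds\le\tfrac12\log T. \tag{3.8}$$

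By Fano's inequality (see [17], Chapter 2), every rule for choosing among these $J$ functions has average error probability at least

$$1-\frac{\frac12\log T+\log2}{\log J}\ge\frac12-o(1).$$

An estimate with error below $\eta/8$ identifies the true function among them, so (3.7) is impossible. ∎

Remark 3.4. Theorem 3.3 concerns uniform consistency. We do not claim that (C.2) is necessary for consistency at each fixed $\lambda_0$. Nor do we claim that the rate in (3.2) is optimal on smooth or parametric subclasses. The rule (3.1) is a finite search, but not a computationally efficient one.

**4. Diffusion models.** Let $X$ solve (1.2) with $\lambda_0\in B$, not necessarily nonnegative. Assume that $\int_0^Ta^2(t,X)\,dt<\infty$ almost surely for every $T$. The likelihood is

$$Z_T(\lambda)=\exp\Big\{\int_0^T\lambda(t)a(t,X)\,dX(t)-\frac12\int_0^T\lambda^2(t)a^2(t,X)\,dt\Big\}. \tag{4.1}$$

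The dominated model now means that $X$ solves (1.2) with the function $\lambda$ under $P_\lambda$, for each $\lambda\in B$, and that (4.1) is the density of $P_\lambda$ with respect to $P_0$ on $\mathcal F_T$. Put

$$Y(t)=a^2(t,X),\qquad N_T(C)=\int_{C\cap[0,T]}a(t,X)\,dX(t). \tag{4.2}$$

Over the real functions that are constant on the cells of a partition, (4.1) is again maximized by (2.5). We define $\hat\lambda_T^\Gamma$, $\hat\lambda_T$ and $\tilde\lambda_T$ as before.

THEOREM 4.1. *With the conventions* (4.1) *and* (4.2), *and with the superscripts $+$ removed, Theorems* 2.1, 3.1, 3.2 *and* 3.3 *hold in the model* (1.2). *In Theorem* 3.3 *the function $a$ is assumed to be deterministic.*

Proof. The proofs above use the form of the model in four places.

First, in Lemma 2.2 we now have $N_t(C)-\Lambda_t=\int_0^t1_Ca\,dW$. This is a continuous local martingale with quadratic variation $\mu_t(C)$. Its exponential supermartingales with $\theta=\pm1/m$ give

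$$|N_t(C)-\Lambda_t|\le\mu_t(C)/(2m)+mx\quad\text{for all }t,$$

with probability at least $1-2e^{-x}$. Since $\sigma\ge2$, the inequality (2.6) follows.

Second, we must replace (2.7). Under $P_\lambda$,

$$Z_T(\lambda+g)/Z_T(\lambda)=\exp\{Q_T-\langle Q\rangle_T/2\},\qquad Q_T=\int_0^Tga\,dW,$$

and $\langle Q\rangle_T\le R$ on $G_T$. By the exponential inequality, $Q_T\ge-x-\langle Q\rangle_T/2$ outside an event in $\mathcal F_T$ of probability at most $e^{-x}$. Hence

$$P_{\lambda+g}(G_T')\ge e^{-x-R}\big(P_\lambda(G)-e^{-x}-o(1)\big).$$

Choosing $x$ with $e^{-x}<P_\lambda(G)$ gives the same contradiction. The proof of Theorem 2.1(iii) needs only domination, now by $P_0$.

Third, if $\lambda_j\to\lambda$ uniformly, then $Z_T(\lambda_j)\to Z_T(\lambda)$ in $P_0$-probability. This suffices for the use of Scheffé's lemma in Theorem 3.2. As before, $Z_T(\lambda)$ depends only on the restriction of $\lambda$ to $[0,T]$.

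Fourth, the divergence in (3.8) becomes $\frac12\int_0^T(\lambda_\xi-1)^2Y\,ds$, and it satisfies the same bound. ∎

Remark 4.2. Theorem 3.1 of [12] assumes that $a(t,X)$ is $\varphi$-mixing with $\varphi(t)=O(t^{-2})$, that $\inf_t\mathrm Ea^2(t,X)>0$, and that $\sup_t\mathrm Ea^4(t,X)<\infty$. As in Corollary 2.5, these assumptions imply (C.3) for $Y=a^2$. By Proposition 2.4 they therefore give almost sure uniform convergence of $\hat\lambda_T^\Gamma$ on $[0,\infty)$ for every $\lambda_0\in B_\Gamma$, and of $\tilde\lambda_T$ on $[0,cT]$ for every $\lambda_0\in B$ and every $c$.

## REFERENCES

[1] O. O. Aalen, *Nonparametric inference for a family of counting processes*, Ann. Statist. 6 (1978), pp. 701–726.

[2] A. S. Besicovitch, *Almost Periodic Functions*, Cambridge University Press, Cambridge 1932.

[3] P. Brémaud, *Point Processes and Queues: Martingale Dynamics*, Springer, New York 1981.

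[4] N. Chen, D. K. K. Lee and S. N. Negahban, *Super-resolution estimation of cyclic arrival rates*, Ann. Statist. 47 (2019), pp. 1754–1775.

[5] A. Goldenshluger and O. Lepski, *Structural adaptation via $L_p$-norm oracle inequalities*, Probab. Theory Related Fields 143 (2009), pp. 41–71.

[6] U. Grenander, *Abstract Inference*, Wiley, New York 1981.

[7] R. Helmers, I. W. Mangku and R. Zitikis, *Consistent estimation of the intensity function of a cyclic Poisson process*, J. Multivariate Anal. 84 (2003), pp. 19–39.

[8] I. A. Ibragimov and Yu. V. Linnik, *Independent and Stationary Sequences of Random Variables*, Wolters-Noordhoff, Groningen 1971.

[9] A. F. Karr, *Maximum likelihood estimation in the multiplicative intensity model via sieves*, Ann. Statist. 15 (1987), pp. 473–490.

[10] L. Le Cam and L. Schwartz, *A necessary and sufficient condition for the existence of consistent estimates*, Ann. Math. Statist. 31 (1960), pp. 140–150.

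[11] J. Leśkow, *Histogram maximum likelihood estimator of a periodic function in the multiplicative intensity model*, Statist. Decisions 6 (1988), pp. 79–88.

[12] J. Leśkow, *Sieve-based maximum likelihood estimator for almost periodic stochastic process models*, Probab. Math. Statist. 14 (1993), pp. 11–24.

[13] N. Lev, R. Peled and Y. Peres, *Separating signal from noise*, Proc. London Math. Soc. 110 (2015), pp. 883–931; arXiv:1312.6843.

[14] P. Serra, *A semi-parametric Bernstein–von Mises theorem at rate $n^{-3/2}$ for frequency estimation*, arXiv:2611.00821 (2026).

[15] N. Shao and K.-S. Lii, *Modelling non-homogeneous Poisson processes with almost periodic intensity functions*, J. R. Stat. Soc. Ser. B 73 (2011), pp. 99–122.

[16] T. Tao and V. H. Vu, *Additive Combinatorics*, Cambridge University Press, Cambridge 2006.

[17] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, New York 2009.
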